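# A short proof of group recovery in quantile-regression-based clustering for panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang and Zhu (2019) showed that their two-stage quantile clustering estimator estimates the group-specific slopes consistently, recovers all group memberships, and is asymptotically equivalent to the oracle estimator. We give a short proof of this theorem from one elementary tail bound and one deterministic inequality, which is used twice. We retain their assumptions of a known number of separated, non-negligible groups, compact parameter spaces, bounded covariates, stationarity, geometric mixing and uniform identification. Error densities, their eigenvalue condition and independence across units are not needed. Consistency holds with no restriction on the relative growth of $N$ and $T$. If $(\log N)^2/T\to0$, then with probability tending to one all units are correctly classified and the estimator solves the oracle problem exactly. It then equals the oracle estimator, provided the latter is unique or both are selected by the same tie-breaking rule. An example shows that the original equivalence statement also needs a convention on ties.

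*JEL classification:* C13, C21, C23

*Keywords:* Fixed effects; Oracle property; Panel data; Quantile regression; Subgroup identification

## 1. Introduction

In a grouped panel data model, each unit has its own intercept and shares its slopes with the other members of an unobserved group. Pooling within groups improves precision, but only if the groups can be learned from the data. The basic theoretical question is therefore whether an estimator that has to find the groups behaves like one that is given them.

For quantile regression, this question was answered by Zhang, Wang and Zhu (2019), hereafter ZWZ. They estimate the fixed effects unit by unit and then minimize the pooled check loss over slopes and memberships. With $N$ units and $T$ periods, their main result, Theorem 1, has three parts:

1. The slopes are consistent in Hausdorff distance if $(\log N)/T\to0$.
2. All memberships are recovered if $(\log N)^2/T\to0$.
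3. The slopes are within $o_p(T^{-\delta/2})$ of the oracle estimator if, in addition, $T$ is bounded by a suitable power of $N$.

ZWZ explain that the estimated fixed effects make the adjusted responses dependent, which complicates the theory. Their first part relies on uniform consistency of those estimates, and their third on an eigenvalue condition for a density-weighted design matrix.

In this paper, we prove all three parts under a subset of their assumptions. We collect all the sampling error of unit $i$, including that of the first stage, in one bounded random variable $R_i$. A single inequality, (A.2) below, then bounds the excess risk of the unit's fit in terms of $R_i$ and an arbitrary comparison slope. Comparing with the true slope and summing over units gives consistency. Comparing with the fitted slope of the unit's own group gives exact recovery. After that, the feasible and oracle slope problems are the same problem, so no curvature argument is needed. We read the two minimizers as selected by the same rule when there are ties, and we show that the original third part can fail otherwise. The only concentration result we quote is Hoeffding's inequality for independent variables.

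Earlier work on group recovery falls into three classes. The first uses penalization; see Su et al. (2016) and, for grouped intercepts in quantile regression, Gu and Volgushev (2019). The second clusters unit-specific estimates. For example, Yu et al. (2022) obtain exact recovery by spectral clustering, using uniform convergence rates that they verify for quantile regression under density conditions. The third class, which contains ZWZ, minimizes a $k$-means type criterion; see Pollard (1981), Lin and Ng (2012), Bonhomme and Manresa (2015) and Leng et al. (2023). Apart from ZWZ, the closest results are those of Liu et al. (2020) for general M-estimators. Dzemski and Okui (2021) give a compact least-squares treatment of group means with serially independent errors.

Several of our ingredients come from this literature. Proving consistency before classification, and matching fitted to true slopes, follow Bonhomme and Manresa (2015). That exact recovery yields an oracle property is familiar from Su et al. (2016), among others. The use of convexity with the identification condition follows Kato et al. (2012), and the comparison of a mixing sequence with an independent one goes back at least to Eberlein (1984) and Yu (1994). Our contribution is to reduce the whole theorem to (A.2). This avoids a separate analysis of misclassification over a neighborhood of the true slopes, any study of the dependence created by the first stage, and any local expansion of the objective function.

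Section 2 recalls the estimators and Section 3 states the results. Section 4 treats ties and inexact minimization, and Section 5 concludes. All proofs are in Appendix A, where Sections A.1 and A.2 form the complete proof of the main theorem.

## 2. The clustering method

### 2.1. Single quantile clustering

We observe responses $y_{it}$ and covariates $x_{it}\in\mathbb R^p$ for $i=1,\dots,N$ and $t=1,\dots,T$. Fix $\tau\in(0,1)$, which we suppress where possible. The model for the conditional quantile is

$$
Q_{y_{it}}(\tau\mid x_{it})=\alpha_i^0+x_{it}'\beta^0_{g_i^0},\tag{1}
$$

where $g_i^0\in\{1,\dots,G\}$ is unknown and $G$ is fixed and known. Write $B^0=(\beta_1^0,\dots,\beta_G^0)$, $\gamma^0=(g_1^0,\dots,g_N^0)$ and $S_g^0=\{i\le N:g_i^0=g\}$.

Let $\mathcal A\subset\mathbb R$ and $\Theta\subset\mathbb R^p$ be compact, and put

$$
L_i(a,b)=\frac1T\sum_{t=1}^T\rho_\tau(y_{it}-a-x_{it}'b),\qquad \rho_\tau(u)=\{\tau-I(u<0)\}u.
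$$

The two stages of the ZWZ estimator are

$$
(\tilde\alpha_i,\tilde\beta_i)\in\operatorname*{argmin}_{(a,b)\in\mathcal A\times\Theta}L_i(a,b),\tag{2}
$$

$$
(\hat B,\hat\gamma)\in\operatorname*{argmin}_{B\in\Theta^G,\ \gamma\in\{1,\dots,G\}^N}\mathcal L(B,\gamma),\qquad \mathcal L(B,\gamma)=\frac1N\sum_{i=1}^NL_i(\tilde\alpha_i,\beta_{g_i}).\tag{3}
$$

Any measurable solutions may be used. For $N\ge G$, a minimizer over partitions into nonempty groups also solves (3). Indeed, an empty group can be filled at no cost by moving in one unit from a group with at least two members, together with a copy of its slope.

A solution of (3) cannot be improved by changing one membership or one slope. Hence

$$
L_i(\tilde\alpha_i,\hat\beta_{\hat g_i})\le L_i(\tilde\alpha_i,\hat\beta_g)\quad\text{for all } i \text{ and } g,\tag{4}
$$

$$
\hat\beta_g\in\mathcal M(\{i:\hat g_i=g\}),\qquad\text{where }\ \mathcal M(S)=\operatorname*{argmin}_{b\in\Theta}\sum_{i\in S}L_i(\tilde\alpha_i,b).\tag{5}
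$$

These are the two steps that the ZWZ algorithm alternates. The oracle estimator applies the second step to the true groups:

$$
\beta_g^*\in\mathcal M(S_g^0).\tag{6}
$$

ZWZ write (5) and (6) with the same single-valued argmin. To make this precise, we say that the estimators use a *common tie rule* if they select the same element whenever their sets of minimizers coincide. Taking the lexicographically smallest element is one such rule. The requirement holds automatically when the oracle minimizer is unique.

### 2.2. Clustering across multiple quantiles

Suppose now that (1) holds at fixed levels $\tau_1,\dots,\tau_K$ with common memberships. Stack the intercepts as $a=(a_1,\dots,a_K)$ and the slopes as $b=(b_1,\dots,b_K)$. Let $\mathcal A$ and $\Theta$ be the products of the compact sets used at each level, and set

$$
L_i(a,b)=\frac1T\sum_{t=1}^T\sum_{k=1}^K\rho_{\tau_k}(y_{it}-a_k-x_{it}'b_k).\tag{7}
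$$

With this loss, (2) separates into the $K$ unit-specific quantile regressions. Equations (3) and (6) then define the multiple-quantile estimator of ZWZ and its oracle version.

## 3. Asymptotic properties

All limits are taken as $N,T\to\infty$.

### 3.1. Single quantile

Let $F_i(\cdot\mid x_{it})$ be the conditional distribution function of $v_{it}=y_{it}-\alpha_i^0-x_{it}'\beta^0_{g_i^0}$. For unit $i$, consider the joint law of the observations up to time $s$ and those from time $s+j$ onwards. The mixing coefficient $\beta_i(j)$ is the supremum over $s$ of the total variation distance between this law and the product of its two marginals. Here total variation distance means the largest difference between the probabilities of an event.

**Assumption 1.**

(a) $|S_g^0|/N\to\pi_g>0$ for every $g$.

(b) Every $\alpha_i^0$ lies in $\mathcal A$, and $\beta_1^0,\dots,\beta_G^0$ are distinct points of $\Theta$.

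(c) For some constant $M$, $\|x_{it}\|\le M$ almost surely for all $i$ and $t$.

(d) Each sequence $\{(y_{it},x_{it}):t\ge1\}$ is stationary, and $\sup_i\beta_i(j)\le C_1a_0^{\,j}$ for some $C_1>0$, some $a_0\in(0,1)$ and all $j\ge1$.

(e) For every $\kappa>0$,

$$
\epsilon_\kappa:=\inf_{i\ge1}\ \inf_{\|(a,b)\|=\kappa}\mathrm E\int_0^{a+x_{i1}'b}\{F_i(s\mid x_{i1})-\tau\}\,ds>0.
$$

These are conditions 1(a)–(e) of ZWZ, without independence across units. As in Kato et al. (2012), the constant $\epsilon_\kappa$ does not depend on the sample size. We do not impose condition 1(f) of ZWZ. That condition involves the conditional error densities $f_i$ and requires, for each $g$ and some $\varepsilon>0$, that

$$
\inf_{b\in\Theta:\,\|b-\beta_g^0\|<\varepsilon}\lambda_{\min}\Big(\frac1N\sum_{i\in S_g^0}\mathrm E\big[f_i\{x_{i1}'(b-\beta_g^0)\mid x_{i1}\}\,x_{i1}x_{i1}'\big]\Big)\tag{8}
$$

have a positive limit.

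The Hausdorff distance between the fitted and true slopes is

$$
d_H(\hat B,B^0)=\max\Big\{\max_g\min_h\|\hat\beta_h-\beta_g^0\|,\ \max_h\min_g\|\hat\beta_h-\beta_g^0\|\Big\}.
$$

**Theorem 1.** *Under Model (1) and Assumption 1, the fitted groups can be relabeled so that the following hold.*

*(i) $d_H(\hat B,B^0)\le\max_g\|\hat\beta_g-\beta_g^0\|\xrightarrow{p}0$.*

*(ii) If $(\log N)^2/T\to0$, then $\Pr(\hat g_i=g_i^0\text{ for all }i\le N)\to1$.*

*(iii) If $(\log N)^2/T\to0$, then $\Pr\{\hat\beta_g\in\mathcal M(S_g^0)\text{ for all }g\}\to1$. Under a common tie rule, and in particular if the oracle minimizers are unique, it follows that $\Pr(\hat\beta_g=\beta_g^*\text{ for all }g)\to1$. In that case $\hat\beta_g=\beta_g^*+o_p(T^{-\delta/2})$ for every $\delta>0$.*

**Remark 1.** This contains Theorem 1 of ZWZ. Their part (i) also assumes $(\log N)/T\to0$. We avoid this because the first-stage errors need only be small on average. Their part (iii) also assumes $T=o(N^\upsilon)$ for some $\upsilon>0$, with $\upsilon<2/(\delta-2)$ when $\delta>2$. We avoid this because the two estimators coincide with probability tending to one.

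### 3.2. Multiple quantiles

The same proof covers the loss (7). Two groups need to differ at only one of the quantile levels.

**Theorem 2.** *In the setting of Section 2.2, suppose that Assumptions 1(a)–(d) hold, with (b) applied to the stacked parameters, and that Assumption 1(e) holds at each $\tau_k$. Then statements (i)–(iii) of Theorem 1 hold for the stacked estimators.*

This gives the consistency, recovery and oracle equivalence assertions of Theorem 3 in ZWZ.

## 4. Some computational issues

### 4.1. Ties

The check loss is piecewise linear, so $\mathcal M(S)$ may contain more than one point. One might hope that the additional assumptions of ZWZ make the choice of point irrelevant at the rate $T^{-\delta/2}$. They do not.

**Proposition 1.** *There is a model with $G=p=1$, $\tau=1/2$ and $T=N$ that has independent observations and satisfies Assumption 1 and the condition on (8), together with a solution of (2), such that*

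$$
\Pr\{\operatorname{diam}\mathcal M(S_1^0)>T^{-1.9}\}\to1/2.
$$

The rate conditions of ZWZ hold in this example with $\delta=3.8$ and $\upsilon=1.1$. Since $G=1$, every point of $\mathcal M(S_1^0)$ solves both the feasible and the oracle problem. Choosing opposite endpoints gives $\hat\beta_1-\beta_1^*\ne o_p(T^{-\delta/2})$. Thus the original statement also needs a convention on ties. Proposition 1 plays no part in the proof of Theorem 1.

### 4.2. Inexact minimization

The iterative algorithm stops at a pair satisfying (4) and (5), which need not solve (3). It is enough that its objective value be nearly as small as that of the truth.

**Corollary 1.** *Under Model (1) and Assumption 1, statements (i)–(iii) of Theorem 1 hold for any measurable feasible pair $(\hat B,\hat\gamma)$ that satisfies (4), (5) and $\mathcal L(\hat B,\hat\gamma)\le\mathcal L(B^0,\gamma^0)+o_p(1)$.*

## 5. Discussion

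The proof uses two properties of the check loss, labeled (P1) and (P2) below. The loss is Lipschitz, and its expectation has a well-separated minimum, uniformly over units. Different units are combined only through linearity of expectation and a union bound, so cross-sectional dependence is unrestricted.

We have not reproved the Bahadur representation or the asymptotic normality of the oracle estimator (Theorem 2 of ZWZ). Those results concern estimation with known groups and require further smoothness assumptions. Under the conditions of Theorem 1(iii), any limit law for $\beta_g^*$ carries over to $\hat\beta_g$, whatever the normalization.

Our comparison with the proof of ZWZ rests on the account in their published article. We have not compared the argument line by line with their online supplement or with the proofs of Liu et al. (2020) and Leng et al. (2023).

## Appendix A. Technical proofs

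We use Hoeffding's (1963) inequality in the following form. If $\xi_1,\dots,\xi_n$ are independent and $|\xi_j|\le H$, then their average $\bar\xi$ satisfies $\Pr(|\bar\xi-\mathrm E\bar\xi|\ge\eta)\le2\exp\{-n\eta^2/(2H^2)\}$ for all $\eta>0$.

### A.1. The error of a single unit

Write $\theta=(a,b)$, $b_i^0=\beta^0_{g_i^0}$ and $\theta_i^0=(\alpha_i^0,b_i^0)$. Let $\lambda=1+M$, and let $D>0$ bound the diameter of $\mathcal A\times\Theta$. For $\theta\in\mathbb R^{p+1}$, define

$$
\ell_i(\theta)=L_i(\theta)-L_i(\theta_i^0),\qquad m_i(\theta)=\mathrm E\,\ell_i(\theta).
$$

These functions have two properties.

**(P1)** Each of the $T$ terms averaged in $\ell_i$ vanishes at $\theta_i^0$ and is $\lambda$-Lipschitz in $\theta$. In particular, it is bounded in absolute value by $\lambda D$ on $\mathcal A\times\Theta$.

**(P2)** $m_i\ge0$, and $m_i(\theta)\ge\epsilon_\kappa$ whenever $\|\theta-\theta_i^0\|\ge\kappa>0$.

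Property (P1) holds because $\rho_\tau$ is 1-Lipschitz and $\|x_{it}\|\le M$. For (P2), we use the identity

$$
\rho_\tau(v-w)-\rho_\tau(v)=\int_0^w\{I(v\le s)-\tau\}\,ds
$$

(cf. Knight, 1998). It shows that the expectation in Assumption 1(e) equals $m_i\{\theta_i^0+(a,b)\}$. Thus $m_i\ge\epsilon_\kappa$ on the sphere of radius $\kappa$ about $\theta_i^0$. Since $m_i$ is convex and vanishes at the center, the bound also holds outside the sphere. As $\kappa$ is arbitrary, $m_i\ge0$.

The error of unit $i$ is

$$
R_i=e_i+\lambda\|\tilde\alpha_i-\alpha_i^0\|,\qquad\text{where }\ e_i=\max_{\theta\in\mathcal A\times\Theta}|\ell_i(\theta)-m_i(\theta)|.
$$

**Lemma 1.** *Under Assumption 1, for every $\eta>0$ there are constants $C,c>0$, not depending on $i$, $N$ or $T$, such that $\Pr(R_i\ge\eta)\le Ce^{-c\sqrt T}$. Moreover, $\sup_i\mathrm ER_i\to0$.*

**Proof.** Fix $\theta\in\mathcal A\times\Theta$ and let $q=\lfloor\sqrt T\rfloor$. Split $\{1,\dots,T\}$ into its $q$ residue classes modulo $q$. If $|\ell_i(\theta)-m_i(\theta)|\ge\eta$, then the average over some class also deviates from $m_i(\theta)$ by at least $\eta$.

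A class consists of $n\ge q$ observations spaced $q$ periods apart. Making the last one independent of the others changes their joint law by at most $\beta_i(q)$ in total variation. Repeating this step, the joint law is within $n\beta_i(q)$ of that of an independent sample. Hoeffding's inequality and a sum over the classes give

$$
\Pr\{|\ell_i(\theta)-m_i(\theta)|\ge\eta\}\le2q\exp\Big(-\frac{q\eta^2}{2\lambda^2D^2}\Big)+TC_1a_0^{\,q}.\tag{A.1}
$$

The right side is at most $Ce^{-c\sqrt T}$ for suitable $C,c>0$.

Next, fix a finite $\eta/(4\lambda)$-net of $\mathcal A\times\Theta$. Since $\ell_i-m_i$ is $2\lambda$-Lipschitz, $e_i\ge\eta$ forces a deviation of at least $\eta/2$ at a point of the net. Hence $\Pr(e_i\ge\eta)$ has a bound of the same form, for every $\eta>0$.

Finally, (2) gives $\ell_i(\tilde\alpha_i,\tilde\beta_i)\le0$, so $m_i(\tilde\alpha_i,\tilde\beta_i)\le e_i$. Put $\kappa=\eta/(2\lambda)$. If $e_i<\min(\eta/2,\epsilon_\kappa)$, then (P2) yields $\|\tilde\alpha_i-\alpha_i^0\|<\kappa$, and so $R_i<\eta$. This proves the tail bound. Since $R_i\le3\lambda D$, we also have $\mathrm ER_i\le\eta+3\lambda DCe^{-c\sqrt T}$, and $\eta$ is arbitrary. ∎

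### A.2. Proof of Theorem 1

Write $\hat b_i=\hat\beta_{\hat g_i}$, $\hat m_i=m_i(\tilde\alpha_i,\hat b_i)$ and $r=\max_g\min_h\|\hat\beta_h-\beta_g^0\|$. By the definition of $e_i$, we have $\hat m_i\le e_i+\ell_i(\tilde\alpha_i,\hat b_i)$. By (P1), we have $\ell_i(\tilde\alpha_i,b)\le\lambda\|\tilde\alpha_i-\alpha_i^0\|+\lambda\|b-b_i^0\|$. Adding the two inequalities gives, for every $b$,

$$
\hat m_i\le R_i+\lambda\|b-b_i^0\|+\big\{L_i(\tilde\alpha_i,\hat b_i)-L_i(\tilde\alpha_i,b)\big\}.\tag{A.2}
$$

This holds sample by sample, so $b$ may depend on the data.

*Part (i).* Take $b=b_i^0$ in (A.2) and sum over $i$. The terms in braces add up to $N\{\mathcal L(\hat B,\hat\gamma)-\mathcal L(B^0,\gamma^0)\}\le0$, so

$$
\sum_{i=1}^N\hat m_i\le\sum_{i=1}^NR_i.\tag{A.3}
$$

If $r\ge\kappa>0$, some $\beta_g^0$ is at distance at least $\kappa$ from every fitted slope. By (P2), the left side of (A.3) is then at least $\epsilon_\kappa|S_g^0|$. Markov's inequality, Lemma 1 and Assumption 1(a) give

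$$
\Pr(r\ge\kappa)\le\frac{N\sup_i\mathrm ER_i}{\epsilon_\kappa\min_g|S_g^0|}\to0.
$$

Choose $d>0$ so that the open balls $U_g$ of radius $d$ about the $\beta_g^0$ are disjoint. When $r<d$, each of these $G$ balls contains one of the $G$ fitted slopes, and hence exactly one. On this event, relabel so that $\hat\beta_g\in U_g$. Then $\max_g\|\hat\beta_g-\beta_g^0\|=r$, which proves (i).

*Part (ii).* Suppose that $r<d$, and take $b=\hat\beta_{g_i^0}$ in (A.2). The term in braces is nonpositive by (4), so $\hat m_i\le R_i+\lambda r$. If unit $i$ is misclassified, then $\hat b_i\notin U_{g_i^0}$, and (P2) gives $\hat m_i\ge\epsilon_d$. Therefore

$$
\Pr(\hat\gamma\ne\gamma^0)\le\Pr\Big\{r\ge\min\Big(d,\frac{\epsilon_d}{2\lambda}\Big)\Big\}+\sum_{i=1}^N\Pr\Big(R_i\ge\frac{\epsilon_d}2\Big)\le o(1)+CNe^{-c\sqrt T}.
$$

The last term tends to zero because $\log N=o(\sqrt T)$.

*Part (iii).* On the event $\hat\gamma=\gamma^0$, (5) says that $\hat\beta_g\in\mathcal M(S_g^0)$ for every $g$. Under a common tie rule, $\hat\beta_g=\beta_g^*$ on this event. By (ii), $T^{\delta/2}(\hat\beta_g-\beta_g^*)$ is then zero with probability tending to one, whatever the value of $\delta$. ∎

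### A.3. Proofs of Theorem 2 and Corollary 1

For the loss (7), (P1) holds with $\lambda=K(1+M)$. The function $m_i$ is the sum of its $K$ nonnegative single-quantile versions. If $\|\theta-\theta_i^0\|\ge\kappa$, then one of the $K$ blocks of $\theta-\theta_i^0$ has norm at least $\kappa/\sqrt K$. So (P2) holds with $\min_k\epsilon_{\kappa/\sqrt K}(\tau_k)$ in place of $\epsilon_\kappa$. Lemma 1 and Section A.2 use no other property of the loss, and Theorem 2 follows.

For Corollary 1, note that apart from (4) and (5), optimality in (3) was used only to obtain (A.3). That inequality now becomes $N^{-1}\sum_i\hat m_i\le N^{-1}\sum_iR_i+o_p(1)=o_p(1)$. On the event $r\ge\kappa$, the left side is at least $\epsilon_\kappa\min_g|S_g^0|/N$. Hence $r\xrightarrow{p}0$, and the rest of the proof is unchanged. ∎

### A.4. Proof of Proposition 1

We arrange for the first-stage error to shift a region of low density onto the median of the pooled residuals.

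*The model.* Let $\mathcal A=\Theta=[-2,2]$ and $\alpha_i^0=\beta_1^0=0$. The observations are independent over $i$ and $t$, with $x_{it}\sim\text{Bernoulli}(1/2)$. Put

$$
h_i=i^{-1/8}/8,\qquad H_i(k)=\{s:\ \big||s|-h_i\big|\le kh_i^2\}.
$$

Given $x_{it}=0$, the response is uniform on $H_i(1)$ with probability $1-2^{-i}$, and uniform on $[-h_i,h_i]$ otherwise. Given $x_{it}=1$, it has a density $f_i$ on $[-1,1]$ that is proportional to $h_i$ on $H_i(3)$ and to $1$ elsewhere. The normalizing constant $2-12h_i^2(1-h_i)$ lies in $[1,2]$ and tends to $2$. Thus

$$
h_i/2\le f_i\le1\ \text{ on }[-1,1],\qquad f_i\le h_i\ \text{ on }H_i(3),\qquad\int_{1/2}^1f_i\ge1/4.\tag{A.4}
$$

*The assumptions.* Both conditional laws are symmetric and have positive density near zero. Model (1) and Assumptions 1(a)–(d) therefore hold, and each $m_i$ is positive away from the origin.

As $i\to\infty$, the two laws converge to a point mass at zero and to the uniform law on $[-1,1]$. The corresponding limit of $m_i$ is also positive away from the origin. By (P1), the convergence is uniform on each circle, which gives Assumption 1(e).

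The matrix in (8) is the scalar $(2N)^{-1}\sum_{i\le N}f_i(b)$. If $\sqrt N<i,j\le N$ and $H_i(3)$ meets $H_j(3)$, then $h_i/h_j=1+o(1)$ uniformly, and so $|i-j|=o(N)$. Each $b$ thus lies in only $o(N)$ of the sets $H_1(3),\dots,H_N(3)$, uniformly in $b$. Hence (8) tends to $1/4$ for $\varepsilon=1/2$.

*The estimators.* The first-stage loss separates in $a$ and $a+b$. We may therefore take $\tilde\alpha_i$ to be the median of $\{y_{it}:x_{it}=0\}$ with the largest absolute value, or zero if this sample is empty. When the sample is nonempty, $\tilde\alpha_i$ is one of its points. Given the covariates, $\tilde\alpha_i$ is symmetric, bounded in absolute value by $1/4$, and independent of the responses with $x_{it}=1$.

The set $\mathcal M(S_1^0)$ consists of the medians of the $n$ residuals $u_{it}=y_{it}-\tilde\alpha_i$ with $x_{it}=1$. We ignore the event $n<2$, whose probability vanishes. Let $u_-$ be the $\lceil n/2\rceil$th smallest residual and $u_+$ the next. The set of medians is a single point if $n$ is odd and is $[u_-,u_+]$ if $n$ is even. Since $n$ is even with probability $1/2$, it suffices to show that $\Pr(u_+-u_-\le N^{-1.9})\to0$.

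*Location of the median.* Let $w=h_N^2$ and $Z_i=\sum_{t:x_{it}=1}\operatorname{sign}(w-u_{it})$. The $Z_i$ are independent and $|Z_i|\le T$. By symmetry and (A.4),

$$
\mathrm EZ_i=\frac T2\Pr(|u_{i1}|<w\mid x_{i1}=1)\ge Th_N^3/2.
$$

Chebyshev's inequality gives $\Pr(\sum_iZ_i\le0)\le4/(Nh_N^6)\to0$. So with probability tending to one, more than half of the residuals lie below $w$. By symmetry, the same is true of those above $-w$. Hence $\Pr(|u_-|<w)\to1$.

*The gap at the median.* Outside an event of probability at most $T\sum_{i>\sqrt N}2^{-i}+N2^{-T}\to0$, we have $\tilde\alpha_i\in H_i(1)$ for all $\sqrt N<i\le N$. Condition on the covariates and on such values of the $\tilde\alpha_i$. The residuals are then independent, with densities $f_i(\tilde\alpha_i+\cdot)$. For $|s|\le2w$ and $\sqrt N<i\le N$, we have $\tilde\alpha_i+s\in H_i(3)$. By (A.4), the sum of the $n$ densities at any such $s$ is at most

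$$
T\Big(\sqrt N+\sum_{i\le N}h_i\Big)=O(N^{15/8}).
$$

Now condition also on $u_-$, with $|u_-|<w$, and on which residuals exceed it. Those residuals are independent, and each has its own law conditioned to lie in $(u_-,\infty)$. By (A.4), that half-line has probability at least $1/4$ under each law. For large $N$ we have $N^{-1.9}\le w$, so a union bound gives

$$
\Pr(u_+-u_-\le N^{-1.9})\le o(1)+4N^{-1.9}\,O(N^{15/8})\to0.\qquad∎
$$
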